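# A SHORT PROOF OF LOAD EQUALIZATION IN LOAD COUPLED INTERFERENCE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Cavalcante and Stańczak on peak load minimization by power control in load coupled networks. As in their study, the user assignment is fixed, every base station serves a user, and the demands, path gains, and noise power are positive. The theorem states that the problem has a solution if and only if the load equations are solvable for some power allocation. The solution is then unique, its load is uniform, and some base station uses the maximum power. The existing proof rests on a spectral feasibility criterion, a monotonicity theorem for the load-to-power map, and the fixed point theory of interference mappings. We replace all three by two lemmas of a few lines each and a compactness argument. The key step spreads each transmission over more resource blocks at constant average power, which leaves all interference terms unchanged. The proof also shows that uniform load and full power are sufficient for optimality, and it yields the correctness of the associated bisection oracle.

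***Index Terms*—** Load coupling, power control, min-max optimization, radio resource management

## 1. INTRODUCTION

In cellular networks based on orthogonal frequency-division multiple access, a base station that occupies many resource blocks interferes often with its neighbors, which then need more resource blocks themselves. The load coupled model [1, 2] describes this feedback with one nonlinear equation per base station. It has become a common tool for tasks such as data offloading [3] and energy saving [4–6].

Cavalcante and Stańczak [7] used this model to ask how far power control can lower the largest load in a network. They proved that an optimal power allocation exists whenever the load equations are solvable for some choice of powers. They also proved that it is unique, that it equalizes the loads, and that it exhausts the power budget of some base station. These properties reduce the problem to a bisection over one scalar.

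Their argument, which is the only proof of the theorem known to us, moves between exact solutions of the load equations. A change at one base station disturbs all the others, so each move needs a theorem guaranteeing that the equations can be solved again. Three such results are imported:

- solvability of the equations does not depend on the powers [3];
- raising the loads lowers all the powers [4, 5];
- fixed points of standard interference mappings are unique and can be compared [6, 8].

In this study we prove the same theorem, under the same assumptions, without these results. We work with inequalities, and we move only in ways that need no equation to be solved. The main move raises all loads to a common value while keeping each product of load and power fixed. The interference is then unchanged, and concavity of the logarithm shows that every demand is still met. This one observation makes the relaxed problem feasible, reduces arbitrary loads to uniform ones, and, through its equality case, forces the optimal load to be uniform.

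The ingredients have precedents. Ho, Yuan, Lei, and Sun [4, proof of Lemma 2] showed by differentiation that a base station can trade load for energy, and our Lemma 1 is a form of this trade-off. Average powers are used as optimization variables in [9]. The largest-ratio argument in Lemma 2 is the one in Yates's uniqueness proof [8]. Minimizing over a compact set defined by inequalities, and then showing that they are tight, goes back to Wielandt's proof of the Perron–Frobenius theorem [10]. Equalization is also familiar in max-min power control [11, 12], although the canonical problem in [12] does not directly cover the present one, in which the optimized scalar also enters the interference. Our contribution is to combine these ideas so that the intermediate theorems become unnecessary.

## 2. SYSTEM MODEL

We write $\mathbb{R}_+$ and $\mathbb{R}_{++}$ for the nonnegative and the positive reals, and $\mathbf 1$ for the vector of ones. Inequalities between vectors, strict or not, are required to hold in every coordinate.

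The model is that of [7]. Base station $i\in\{1,\ldots,M\}$ serves a finite nonempty set $\mathcal N_i$ of users. User $j$ demands the rate $d_j>0$, and the path gain from base station $k$ to this user is $g_{k,j}>0$. There are $K$ resource blocks, each with bandwidth $B>0$ and noise power $\sigma^2>0$. Set $a_j:=d_j\ln 2/(KB)$. Given loads $\boldsymbol\rho\in\mathbb R_{++}^M$ and powers per resource block $\boldsymbol p\in\mathbb R_{++}^M$, base station $i$ needs the fraction

$$
f_i(\boldsymbol\rho,\boldsymbol p):=\sum_{j\in\mathcal N_i}\frac{a_j}{\ln\big(1+s_{i,j}(\boldsymbol\rho,\boldsymbol p)\big)},
\qquad
s_{i,j}(\boldsymbol\rho,\boldsymbol p):=\frac{p_i\,g_{i,j}}{\sum_{k\ne i}\rho_kp_kg_{k,j}+\sigma^2},
\tag{1}
$$

of its resource blocks. The mapping $f:=(f_1,\ldots,f_M)$ is continuous. We call $(\boldsymbol\rho,\boldsymbol p)\in\mathbb R_{++}^M\times\mathbb R_{++}^M$ an *operating point* if it satisfies the load equations $f(\boldsymbol\rho,\boldsymbol p)=\boldsymbol\rho$.[^1]

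[^1]: In the notation of [7], this condition reads $\boldsymbol\rho\in\mathrm{Fix}(T_{\boldsymbol p})$ or, equivalently, $\boldsymbol p\in\mathrm{Fix}(P_{\boldsymbol\rho})$. As in that study, loads above one are allowed, and they indicate that the demand cannot be served.

We use three elementary properties.

**(A)** $f_i(\boldsymbol\rho,\boldsymbol p)$ is strictly increasing in each $p_k$ with $k\neq i$, as (1) shows.

**(B)** $f(\boldsymbol\rho,\alpha\boldsymbol p)<f(\boldsymbol\rho,\boldsymbol p)$ for $\alpha>1$, because multiplying $\boldsymbol p$ by $\alpha$ amounts to dividing $\sigma^2$ by $\alpha$.

**(C)** $\ln(1+\theta x)>\theta\ln(1+x)$ for $x>0$ and $0<\theta<1$, by strict concavity.

They give the two lemmas on which the next section is built. In both, $c>0$ and all vectors are positive.

**Lemma 1 (Spreading).** *Suppose that $f(\boldsymbol\rho,\boldsymbol p)\le\boldsymbol\rho\le c\mathbf 1$, and define $\boldsymbol u$ by $u_i:=\rho_ip_i/c$. Then $\boldsymbol u\le\boldsymbol p$ and $f(c\mathbf 1,\boldsymbol u)\le c\mathbf 1$. Moreover, $f(c\mathbf 1,\boldsymbol u)=c\mathbf 1$ holds only if $\boldsymbol\rho=c\mathbf 1$.*

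*Proof.* Let $\theta_i:=\rho_i/c\le1$, so that $u_i=\theta_ip_i\le p_i$. Since $cu_k=\rho_kp_k$ for every $k$, the interference terms in (1) are unchanged, and $s_{i,j}(c\mathbf 1,\boldsymbol u)=\theta_i s_{i,j}(\boldsymbol\rho,\boldsymbol p)$. By (C),

$$f_i(c\mathbf 1,\boldsymbol u)\le f_i(\boldsymbol\rho,\boldsymbol p)/\theta_i\le c,$$

and the first inequality is strict if $\theta_i<1$. □

**Lemma 2 (Comparison).** *If $f(c\mathbf 1,\boldsymbol u)\le c\mathbf 1\le f(c\mathbf 1,\boldsymbol v)$, then $\boldsymbol v<\boldsymbol u$ or $\boldsymbol v=\boldsymbol u$.*

*Proof.* Let $\alpha:=\max_k v_k/u_k$ be attained at $i$. If $\alpha<1$, then $\boldsymbol v<\boldsymbol u$. Suppose that $\alpha\ge1$. Since $\boldsymbol v\le\alpha\boldsymbol u$ with equality in coordinate $i$, (A) and (B) give

$$c\le f_i(c\mathbf 1,\boldsymbol v)\le f_i(c\mathbf 1,\alpha\boldsymbol u)\le f_i(c\mathbf 1,\boldsymbol u)\le c .$$

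Equality in the second inequality forces $\boldsymbol v=\alpha\boldsymbol u$ by (A), and equality in the third forces $\alpha=1$ by (B). □

## 3. THE PROPOSED PROOF

For a power budget $p_{\max}>0$, the problem posed in [7] is the following.

**Problem 1.**

$$
\begin{array}{ll}
\text{minimize} & \|\boldsymbol\rho\|_\infty\\
\text{subject to} & (\boldsymbol\rho,\boldsymbol p)\text{ is an operating point},\\
& \|\boldsymbol p\|_\infty\le p_{\max}.
\end{array}
$$

A pair satisfying both constraints is called *feasible*.

**Theorem 1.** *For the model of Section 2, the following hold.*

*(i) Problem 1 has a solution if and only if an operating point exists, whether or not that point respects the power budget.*

*(ii) In that case the solution is unique, and it is the only operating point of the form $(c\mathbf 1,\boldsymbol p)$ with $\|\boldsymbol p\|_\infty=p_{\max}$.*

*(iii) If $c^\star$ is the optimal value, then a feasible pair $(c\mathbf 1,\boldsymbol p_c)$ exists if and only if $c\ge c^\star$.*

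*Proof.* Every solution is an operating point, so we may assume that an operating point exists.

*Step 1: There is an operating point with uniform load and full power.* Define

$$S:=\{(c,\boldsymbol p)\mid c>0,\ \ \mathbf 0<\boldsymbol p\le p_{\max}\mathbf 1,\ \ f(c\mathbf 1,\boldsymbol p)\le c\mathbf 1\}.$$

Apply Lemma 1 to the given operating point. Since $u_i=\rho_ip_i/c\le p_{\max}$ for large $c$, the set $S$ is nonempty. For every $b>0$, the part of $S$ with $c\le b$ is compact. Indeed, $f$ is continuous, and the inequalities

$$b\ge c\ge \frac{a_j}{\ln(1+p_ig_{i,j}/\sigma^2)}\qquad(j\in\mathcal N_i)$$

and $p_i\le p_{\max}$ keep $c$ and every $p_i$ away from zero. Hence $c$ attains a least value $c^\star$ on $S$.

For each $c\ge c^\star$, the compact set $\{\boldsymbol p\mid(c,\boldsymbol p)\in S\}$ is nonempty by Lemma 1. Let $\boldsymbol p_c$ minimize $\sum_ip_i$ on it. If $f_i(c\mathbf 1,\boldsymbol p_c)<c$ for some $i$, we could lower the $i$th power slightly. This would preserve the $i$th inequality by continuity, and the others by (A), contradicting minimality. Thus $f(c\mathbf 1,\boldsymbol p_c)=c\mathbf 1$.

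If $\alpha:=p_{\max}/\|\boldsymbol p_{c^\star}\|_\infty$ exceeded one, (B) would give $f(c^\star\mathbf 1,\alpha\boldsymbol p_{c^\star})<c^\star\mathbf 1$. By continuity, $(c,\alpha\boldsymbol p_{c^\star})$ would then lie in $S$ for some $c<c^\star$, which is impossible. Thus $\|\boldsymbol p_{c^\star}\|_\infty=p_{\max}$.

*Step 2: Any such point is the unique solution.* Let $(c\mathbf 1,\boldsymbol v)$ be an operating point with $\|\boldsymbol v\|_\infty=p_{\max}$, and let $(\boldsymbol\rho,\boldsymbol p)$ be feasible with $\|\boldsymbol\rho\|_\infty\le c$. Lemma 1 gives $\boldsymbol u\le\boldsymbol p\le p_{\max}\mathbf 1$ with $f(c\mathbf 1,\boldsymbol u)\le c\mathbf 1$. Some coordinate of $\boldsymbol v$ equals $p_{\max}$, so $\boldsymbol v<\boldsymbol u$ fails, and Lemma 2 yields $\boldsymbol u=\boldsymbol v$. Therefore $f(c\mathbf 1,\boldsymbol u)=c\mathbf 1$. By the equality case of Lemma 1, $\boldsymbol\rho=c\mathbf 1$, and hence $\boldsymbol p=\boldsymbol u=\boldsymbol v$. So every feasible pair other than $(c\mathbf 1,\boldsymbol v)$ has peak load greater than $c$.

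The two steps prove (i) and (ii), and they show that $c^\star$ is the optimal value. The vectors $\boldsymbol p_c$ of Step 1 then give (iii). □

Theorem 1 contains Propositions 1 and 2 of [7]. The second of these is stated for the problem restricted to uniform loads, which by (ii) has the same unique solution. Part (ii) also contains the converse of the first: an operating point with uniform load and full power is optimal.

Part (iii) allows $c^\star$ to be found by bisection, given a test that compares a probed value $c>0$ with $c^\star$. Such an oracle is proposed in [7, Proposition 3], where the proof is omitted with a pointer to [13]. It is not needed for Theorem 1, but we prove it for completeness, using monotone iterations as in [8].

Fix $c>0$, and let $P(\boldsymbol p)$ have the coordinates $p_if_i(c\mathbf 1,\boldsymbol p)/c$. Put $I_{i,j}:=c\sum_{k\ne i}p_kg_{k,j}+\sigma^2$ and $\varphi(x):=x/\ln(1+x)$, with $\varphi(0):=1$. Then

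$$P_i(\boldsymbol p)=\sum_{j\in\mathcal N_i}\frac{a_jI_{i,j}}{c\,g_{i,j}}\;\varphi\!\left(\frac{p_ig_{i,j}}{I_{i,j}}\right).$$

This formula extends $P$ to a continuous positive mapping on $\mathbb R_+^M$, namely the mapping $P_{c\mathbf 1}$ of [7]. By (C), $\varphi$ is increasing, so $P_i$ is increasing in $p_i$. By (A) and continuity, it is nondecreasing in the other coordinates. The fixed points of $P$ are exactly the vectors $\boldsymbol p$ for which $(c\mathbf 1,\boldsymbol p)$ is an operating point.

**Proposition 1.** *Set $c^\star:=\infty$ if Problem 1 has no solution. Starting from $\boldsymbol x_1:=\mathbf 0$ and $\boldsymbol y_1:=p_{\max}\mathbf 1$, define*

$$\boldsymbol x_{n+1}:=P(\boldsymbol x_n),\qquad \boldsymbol y_{n+1}:=\min\{P(\boldsymbol y_n),\,p_{\max}\mathbf 1\},$$

*with the minimum taken in each coordinate. Then:*

*(i) The sequence $(\boldsymbol x_n)$ is nondecreasing, and $(\boldsymbol y_n)$ is nonincreasing.*

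*(ii) If $c\ge c^\star$, then $\boldsymbol x_n\le\boldsymbol p_c\le\boldsymbol y_n$ for all $n$, and both sequences converge to $\boldsymbol p_c$.[^2]*

*(iii) $c<c^\star$ if and only if $\|\boldsymbol x_n\|_\infty>\|\boldsymbol y_n\|_\infty$ for some $n$.*

*(iv) $c>c^\star$ if and only if $\|\boldsymbol y_n\|_\infty<p_{\max}$ for some $n$.*

[^2]: In particular, both errors are at most $\|\boldsymbol y_n-\boldsymbol x_n\|_\infty$, which tends to zero. In [7, Proposition 3(iv)] the limit is called the optimal power allocation. It has to be read as $\boldsymbol p_c$, which solves Problem 1 only when $c=c^\star$.

*Proof.* (i) We have $\boldsymbol x_2\ge\boldsymbol x_1$ and $\boldsymbol y_2\le\boldsymbol y_1$, and the claim follows by induction because $P$ is monotone. The limit $\boldsymbol y$ of $(\boldsymbol y_n)$ satisfies $\boldsymbol y=\min\{P(\boldsymbol y),p_{\max}\mathbf 1\}$. Hence $\mathbf 0<\boldsymbol y\le P(\boldsymbol y)$, which gives $f(c\mathbf 1,\boldsymbol y)\ge c\mathbf 1$.

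(ii) The bounds follow by induction from $\mathbf 0\le\boldsymbol p_c=P(\boldsymbol p_c)\le p_{\max}\mathbf 1$. Thus $(\boldsymbol x_n)$ converges to a fixed point $\boldsymbol x$ of $P$ with $\boldsymbol x\le\boldsymbol p_c\le\boldsymbol y$. Lemma 2 gives $\boldsymbol y\le\boldsymbol x$, so the three vectors coincide.

(iii) If $c\ge c^\star$, then (ii) excludes the inequality. If $c<c^\star$, the sequence $(\boldsymbol x_n)$ cannot remain within the power budget, because its limit $\boldsymbol x$ would make $(c\mathbf 1,\boldsymbol x)$ feasible. Hence $\|\boldsymbol x_n\|_\infty>p_{\max}\ge\|\boldsymbol y_n\|_\infty$ for some $n$.

(iv) Such an $n$ exists if and only if $\|\boldsymbol y\|_\infty<p_{\max}$. In that case $\boldsymbol y=P(\boldsymbol y)$, so $(c\mathbf 1,\boldsymbol y)$ is feasible. By Theorem 1 it is not optimal, and therefore $c>c^\star$. Conversely, if $c>c^\star$, then $\boldsymbol y=\boldsymbol p_c$ by (ii). The pair $(c\mathbf 1,\boldsymbol p_c)$ is feasible but not optimal, so $\|\boldsymbol y\|_\infty<p_{\max}$ by Theorem 1(ii). □

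In words, the oracle decides after finitely many iterations on which side of $c^\star$ the probed value lies, provided that $c\neq c^\star$.

## 4. COMPARISON WITH THE EXISTING PROOF

The proofs of Propositions 1 and 2 in [7] occupy little space because much of the work is done in the results they cite. We indicate what takes the place of each.

*Solvability at every power allocation* ([7, Fact 2]). This result comes from [3], where solvability of the load equations is shown to be equivalent to a spectral radius condition on a matrix that does not involve the powers. It is used in [7] to obtain a point within the power budget. Here we obtain such a point of $S$ by taking $c$ large in Lemma 1.

*Monotonicity of the load-to-power map* ([7, Fact 1]). The proof in [4] defines a power mapping implicitly, verifies that it is a standard interference mapping, and follows an asynchronous iteration to its limit. An alternative proof appears in [5], where an explicit concave power mapping is derived. The result is used in [7] for equalization, for feasibility, and for attainment of the minimum. Here equalization is the equality case of Lemma 1, and the other two follow from that lemma and compactness.

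*Fixed point theory of interference mappings* [6, 8]. This theory is used in [7] to recompute the loads after the powers are scaled, and to obtain uniqueness. Here the scaled point only has to satisfy an inequality, so (B) suffices, and uniqueness comes from Lemma 2.

None of these results is reproved along the way. The proof of Theorem 1 involves no iteration, derivative, matrix, or power mapping. Its only tool beyond (A)–(C) is the fact that a continuous function attains its minimum on a nonempty compact set.

## 5. SUMMARY AND CONCLUSIONS

We have given an elementary proof that, in the load coupled model with positive gains and noise, the peak load minimization problem of [7] has a unique solution whenever an operating point exists. That solution is the only operating point with uniform load and full power. The simplification comes from changing loads at constant average power, so that the base stations can be treated one at a time. The same two lemmas also justify the oracle used to compute the solution.
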